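\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\ox{\bar x}
\def\emp{\emptyset}
\def\h{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof.} }
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\hypo}{hypo}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
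\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Fenchel-Rockafellar Theorem in Infinite Dimensions\\ via Local Quasi-Regularity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Cuong, Mordukhovich, Nam, and Sandine proved the Fenchel-Rockafellar theorem in locally convex spaces under a quasi-relative interior condition, assuming that the primal infimum is attained and that three convex sets are quasi-regular. We show that one quasi-regular set is enough. In particular, let $f$ be a lower semicontinuous convex function on a Fr\'echet space, or on the weak$^*$ dual of one, whose domain has a closed affine hull of finite codimension. Then the quasi-relative interior condition yields strong duality with an arbitrary concave function, without primal attainment, as soon as the epigraph of $f$ is quasi-regular near a minimizing sequence. This covers problems for which the continuity and closedness conditions fail. We also characterize the lower semicontinuous convex functions on these spaces for which the quasi-relative interior condition always implies duality.}

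\section{Introduction}

Convex duality attaches to a minimization problem a maximization problem over the dual space. It is most useful when the two optimal values agree and the dual problem has a solution, a situation called \emph{strong duality}. Finding verifiable conditions for it is a basic task of convex analysis; see \cite{bc,r,z}.

For a proper convex function $f$ and a proper concave function $g$ on $X=\R^n$, the equality
\begin{equation}\label{FR}
\inf\{f(x)-g(x)\mid x\in X\}=\sup\{g_*(x^*)-f^*(x^*)\mid x^*\in X^*\}
\end{equation}
holds, with the supremum attained, when the relative interiors of the domains meet \cite[Theorem~31.1]{r}. In a locally convex topological vector (LCTV) space, the natural counterpart of this hypothesis uses the quasi-relative interior of Borwein and Lewis \cite{bl}:
\begin{equation}\label{Q}
\qri(\dom f)\cap\qri(\dom g)\ne\emp.
\end{equation}
By itself \eqref{Q} does not imply \eqref{FR}. The classical substitutes are continuity or quasi-continuity of one function \cite{mv,z}, the Attouch-Brezis condition in Fr\'echet spaces \cite{ab,rod}, and closedness of the sum of the epigraphs of the conjugates \cite{bw,bj}. The results based on quasi-relative interiors, due to Bo\c{t}, Csetnek, Wanka, and Z\u{a}linescu \cite{bc,bcw,zq}, add a hypothesis on the position of the optimal value relative to the set $\epi f-\hypo g$. Cuong, Mordukhovich, Nam, and Sandine \cite[Theorem~4.6]{cmns} derived \eqref{FR} from \eqref{Q} when the infimum is attained and all three sets
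\begin{equation}\label{three}
\dom f-\dom g,\qquad \epi f,\qquad \epi f-\hypo g
\end{equation}
are quasi-regular in the sense of \cite{cmn}. The hypotheses on $\epi f-\hypo g$ are hard to check, since this set encodes the values of all perturbed problems. They are also close to the conclusion; see \cite[Theorem~10 and Proposition~11]{bc}.

The goal of this paper is to remove them, together with primal attainment. Our main result, Theorem~\ref{main}, contains \cite[Theorem~4.6]{cmns} and shows that each of the three sets in \eqref{three} can be used without the other two. Its principal case concerns Fr\'echet spaces and their duals, such as $L^\infty[0,1]$ paired with $L^1[0,1]$. If $f$ is lower semicontinuous and the closed affine hull of $\dom f$ has finite codimension, then \emph{condition \eqref{Q} and quasi-regularity of $\epi f$ near one minimizing sequence imply strong duality}. Nothing more is required of $g$. When $\hypo g$ is also closed and quasi-regular near the sequence, finite codimension can be replaced by closedness of $\aff(\dom f-\dom g)$. Moreover, a lower semicontinuous convex function $f$ with $\qri(\dom f)\ne\emp$ satisfies \eqref{FR} for every $g$ obeying \eqref{Q} \emph{if and only if} its epigraph is quasi-regular and the above codimension is finite. The assumptions on the space, on semicontinuity, and on the affine hulls do not appear in \cite{cmns}. Examples show that none of them can be deleted from the principal case.

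The proofs rest on an automatic continuity theorem for linear functionals that support a locally quasi-regular set. We obtain it by combining a category argument with the local form of James' weak compactness theorem \cite{j} due to Moors and White \cite{mw}. The James-type theorems for functions in \cite{mw,pt,sr} start from attainment on an open set, while we assume neither an interior point nor a closed affine hull.

Section~2 collects the definitions and known results that we use. Section~3 introduces local quasi-regularity and proves the automatic continuity theorem. Section~4 contains a separation theorem, the duality theorem, its converse, and the examples. All spaces are real and Hausdorff.

\section{On Generalized Relative Interiors and Spaces of Fr\'echet Type}

Let $X$ be an LCTV space with topological dual $X^*$. The word ``weak'' refers to the topology $\sigma(X,X^*)$. A \emph{linear functional} is not assumed to be continuous. For a nonempty convex set $\Omega\subset X$, put $\cone\Omega:=\{tx\mid t\ge0,\ x\in\Omega\}$, and let $L(\Omega):={\rm span}(\Omega-\Omega)$ be the subspace parallel to $\aff\Omega$.

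\begin{Definition}
The {\sc relative interior} $\ri\Omega$ is the interior of $\Omega$ in its closed affine hull. The {\sc intrinsic relative interior} and the {\sc quasi-relative interior} of $\Omega$ are
\begin{align*}
\iri\Omega&:=\{x\in\Omega\mid\cone(\Omega-x)\ \mbox{is a subspace}\},\\
\qri\Omega&:=\{x\in\Omega\mid\overline{\cone}(\Omega-x)\ \mbox{is a subspace}\}.
\end{align*}
The set $\Omega$ is {\sc quasi-regular} if $\qri\Omega=\iri\Omega$.
\end{Definition}

We say that a linear functional $\ell$ \emph{properly supports} $\Omega$ at $\ox\in X$ if $\ell\le\ell(\ox)$ on $\Omega$ and $\ell$ is not constant on $\Omega$. The point $\ox$ need not belong to $\Omega$.

\begin{Proposition}\label{basic}
Let $\Omega$ be a nonempty convex subset of an LCTV space $X$.
\begin{enumerate}
\item A point $\ox\in\Omega$ lies outside $\qri\Omega$ if and only if some $x^*\in X^*$ properly supports $\Omega$ at $\ox$.
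\item If $\ox\in\qri\Omega$ and $x\in\Omega$, then $(x,\ox]\subset\qri\Omega$.
\item We have $\ri\Omega\subset\iri\Omega\subset\qri\Omega$, with equalities if $\ri\Omega\ne\emp$.
\item Let $f$ be a proper convex function on $X$, and let $\lambda>f(x)$. If $x\in\qri(\dom f)$, then $(x,\lambda)\in\qri(\epi f)$. The same holds with $\iri$ in place of $\qri$.
\item If $\iri\Omega\ne\emp$ and $\ox\in\aff\Omega\setminus\iri\Omega$, then some linear functional properly supports $\Omega$ at $\ox$.
\end{enumerate}
\end{Proposition}

Assertions (a)--(d) are found in \cite[Propositions~2.8 and 2.13, Theorem~2.9, Corollaries~3.2 and 3.9]{cmns}. Assertion (e) is the Hahn-Banach theorem for the Minkowski gauge of $\Omega-z$ on $L(\Omega)$, where $z\in\iri\Omega$.

\begin{Definition}
An LCTV space $X$ is of {\sc Fr\'echet type} if either $X$ is a Fr\'echet space, or $X$ is the dual of a Fr\'echet space $Y$ and carries a locally convex topology for which $X^*=Y$. We call the latter the {\sc dual case}.
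\end{Definition}

Every dual Banach space with its weak$^*$ topology is of Fr\'echet type. If $X$ is of Fr\'echet type, then so is $X\times\R$.

A \emph{disk} is a nonempty, closed, bounded, absolutely convex set. A \emph{barrel} is a closed, absorbing, absolutely convex set. Given a disk $B$, we write $X_B$ for the span of $B$, normed so that $B$ is its closed unit ball. The inclusion of $X_B$ into $X$ is continuous. The following facts are classical.

\begin{Proposition}\label{ftype}
Let $X$ be of Fr\'echet type.
\begin{enumerate}
\item For every disk $B$, the space $X_B$ is Banach and every barrel absorbs $B$. In the dual case $B$ is weakly compact.
\item A subspace of $X$ is closed if its intersection with every disk is closed.
\item If $M$, $N$, and $M+N$ are closed subspaces of $X$, then $(M\cap N)^\perp=M^\perp+N^\perp$.
\end{enumerate}
\end{Proposition}
\pf (a) In a Fr\'echet space $B$ is complete. In the dual case $B$ is weakly compact by the Banach-Steinhaus and Alaoglu theorems. Either property makes $X_B$ complete. A barrel of $X$ meets $X_B$ in a barrel of $X_B$, which is a neighborhood of the origin by Baire's theorem.

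(b) In a Fr\'echet space every convergent sequence lies in a disk. In the dual case the assertion is the Krein-\v{S}mulian theorem \cite[IV.6.4]{s}.

(c) A continuous linear map between Fr\'echet spaces has closed range if and only if its adjoint has weak$^*$ closed range \cite[IV.7.7]{s}. Apply this to the natural map $P\to Y/Q$, where $P,Q$ are closed subspaces of a Fr\'echet space $Y$. It shows that $P+Q$ is closed if and only if $P^\perp+Q^\perp$ is weak$^*$ closed. Take $(P,Q)=(M,N)$, or $(P,Q)=(M^\perp,N^\perp)$ in the dual case. Then $M^\perp+N^\perp$ is $\sigma(X^*,X)$-closed, so it equals $(M\cap N)^\perp$ by the bipolar theorem. \h

We need two results on Banach spaces. The first is the Br{\o}ndsted-Rockafellar theorem \cite{br} for an indicator function.

\begin{Theorem}\label{BR}
Let $C$ be a closed convex subset of a Banach space $Z$. Suppose that $s\in C$, $\ell\in Z^*$, and $\ve>0$ satisfy $\sup_C\ell\le\ell(s)+\ve$. Then there are $x\in C$ and $\xi\in Z^*$ with $\xi(x)=\sup_C\xi$, $\|x-s\|\le1$, and $\|\xi-\ell\|\le\ve$.
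\end{Theorem}

The second is the extension of James' theorem by Moors and White \cite[Theorem~4.13]{mw}. Subdifferentials are taken in $Z^{**}$, of which $Z$ is regarded as a subspace.

\begin{Theorem}\label{MW}
Let $Z$ be a Banach space, let $U\subset Z^*$ be nonempty, convex, and norm open, and let $\varphi\colon U\to\R$ be convex and norm continuous. If $\partial\varphi(y)\cap Z\ne\emp$ for all $y\in U$, then $\partial\varphi(y)\subset Z$ for all $y\in U$.
\end{Theorem}

\section{Local Quasi-Regularity of Closed Convex Sets}

In this section we localize quasi-regularity and show that it forces supporting linear functionals to be continuous.

\begin{Definition}\label{local}
A convex set $\Omega\subset X$ is {\sc quasi-regular around} a nonempty set $S\subset\Omega$ if $\qri\Omega\ne\emp$ and there is a barrel $W$ such that
\begin{equation}\label{lqr}
\qri\Omega\cap(S+W)\subset\iri\Omega.
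\end{equation}
\end{Definition}

A quasi-regular set with $\qri\Omega\ne\emp$ is quasi-regular around each of its nonempty subsets. In a Banach space, or in a dual Banach space with the weak$^*$ topology, $W$ may be any closed norm ball of positive radius about the origin. The local property is strictly weaker than the global one.

\begin{Example}\label{cone}\rm
Let $X=\ell^\infty$ with $X^*=\ell^1$, and let $\Omega=\ell^\infty_+$ be the positive cone. The definition of $\iri$ and Proposition~\ref{basic}(a) give
\[
\iri\Omega=\{x\mid\inf\nolimits_n x_n>0\},\qquad\qri\Omega=\{x\mid x_n>0\ \mbox{for all }n\}.
\]
Thus $\Omega$ is not quasi-regular, and $\ri\Omega=\emp$ for every locally convex topology with dual $\ell^1$. However, for each $\delta>0$ the set $\Omega$ is quasi-regular around $\{x\in\Omega\mid\liminf_n x_n\ge\delta\}$. Indeed, \eqref{lqr} holds for the ball of radius $\delta/2$.
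\end{Example}

We now fix the setting for the next two lemmas. Let $X$ be of Fr\'echet type, and let $\Omega$ be closed, convex, and quasi-regular around $S$, with $W$ as in \eqref{lqr}. Since $W$ is absorbing, Proposition~\ref{basic}(b) provides a point of $\qri\Omega$ in $S+\frac12W$. This point belongs to $\iri\Omega$. Translating $\Omega$ and $S$ so that it becomes the origin, we get
\begin{equation}\label{norm}
0\in\iri\Omega\quad\mbox{and}\quad\tfrac12W\subset S+W.
\end{equation}
Then $L:=L(\Omega)=\cone\Omega$. The gauge $p(x):=\inf\{t>0\mid x\in t\Omega\}$ is finite and sublinear on $L$. Since $\Omega$ is closed, $\Omega=\{x\in L\mid p(x)\le1\}$. We claim that
\begin{equation}\label{supp}
\big[x\in L\cap(S+W),\ p(x)=1\big]\Longrightarrow\big[\exists\,x^*\in X^*:\ x^*\le p\ \mbox{on }L,\ \la x^*,x\ra=1\big].
\end{equation}
Indeed, $tx\notin\Omega$ for $t>1$, so $x\notin\iri\Omega$. By \eqref{lqr} and Proposition~\ref{basic}(a), some $x^*\in X^*$ properly supports $\Omega$ at $x$. We have $\la x^*,x\ra>0$, for otherwise $x^*$ would be nonpositive, hence zero, on the subspace $L$. After scaling, $x^*\le\la x^*,x\ra=1$ on $\Omega$, which gives \eqref{supp}.

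The first lemma is a category argument. Its use of the sets $F_n$ follows the classical proof that the support points of a closed convex set form an $F_\sigma$ set; cf.\ \cite{ph}.

\begin{Lemma}\label{baire}
The gauge $p$ is bounded on $L\cap B$ for every disk $B$, and $L$ is closed.
\end{Lemma}
\pf By Proposition~\ref{ftype}(a) we may scale $B$ so that $B\subset\frac12W$. The set $C:=\Omega\cap B$ is closed in the Banach space $X_B$. For $n\ge2$ define
\[
p_n(x):=\sup\{\la x^*,x\ra\mid x^*\in X^*,\ x^*\le p\ \mbox{on }L,\ |x^*|\le n\ \mbox{on }B\},\quad x\in X_B.
\]
This function is positively homogeneous and $n$-Lipschitz on $X_B$. Hence the sets
\[
F_n:=\{x\in C\mid p_n(x)=1\},\qquad G_n:=C\cap(1-\tfrac1n)\Omega
\]
are closed in $X_B$. Together they cover $C$. Indeed, a point of $C$ with $p(x)<1$ lies in some $G_n$, while a point with $p(x)=1$ lies in some $F_n$ by \eqref{norm} and \eqref{supp}.

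If $x\in F_n$ and $0<t<1$, then $tx\in C\setminus F_n$. So each $F_n$ has empty interior in $C$, and by Baire's theorem some $G_n$ has an interior point $x_0$ relative to $C$. Multiplying $x_0$ by a number slightly less than $1$, we may suppose that its norm in $X_B$ is less than $1$. Choose $r>0$ with
\[
x_0+rB\subset B\quad\mbox{and}\quad\Omega\cap(x_0+rB)\subset G_n.
\]
Take any $v\in L\cap rB$. The function $t\mapsto p(x_0+tv)$ is finite and convex on $\R$, and so it is continuous. Its value at $0$ is at most $1-\frac1n$. By the choice of $r$, it takes no value in $(1-\frac1n,1]$ for $t\in[0,1]$. Therefore $p(x_0+v)\le1$, and so $p(v)\le1+p(-x_0)$.

Thus $p\le c:=(1+p(-x_0))/r$ on $L\cap B$. It follows that $L\cap B=c\Omega\cap B$ is closed in $X$. Since $B$ was arbitrary, $L$ is closed by Proposition~\ref{ftype}(b). \h

The second lemma treats functionals that attain their maximum near $S$.

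\begin{Lemma}\label{james}
In the dual case, let $B\subset L$ be a disk. Suppose that $\xi\in(X_B)^*$ attains its maximum over $\Omega\cap X_B$ at a point $x\in S+\frac12W$. Then the restriction of $\xi$ to $B$ is weakly continuous.
\end{Lemma}
\pf Let $Z$ be the norm closure in $(X_B)^*$ of the restrictions of the elements of $X^*$. Every $z\in Z$ is weakly continuous on $B$, being a uniform limit of such functions. So it suffices to prove that $\xi\in Z$.

We first identify $X_B$ with $Z^*$ by the Dixmier-Ng argument \cite{ng}. The evaluation map $X_B\to Z^*$ is linear and injective. As $B$ is weakly compact, its image is a weak$^*$ compact convex subset of the unit ball of $Z^*$. Since $\sup_Bz=\|z\|$ for all $z\in Z$, the separation theorem shows that this image is the whole ball. Hence the evaluation map is a surjective isometry.

By Lemma~\ref{baire}, the sublinear function $p$ is Lipschitz on $X_B$. In particular, $\Omega\cap X_B$ is a neighborhood of the origin in $X_B$. We may suppose that $\xi\ne0$, and then that $\xi(x)=1$. This gives $\xi\le p$ on $X_B$ and $p(x)=1$, so $\xi$ is a subgradient of $p|_{X_B}$ at $x$.

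Since $W$ absorbs $B$, there is an open ball $U$ of $X_B$ centered at $x$ such that
\[
p(y)>0\quad\mbox{and}\quad y/p(y)\in x+\tfrac12W\subset S+W\quad\mbox{for all }y\in U.
\]
For each $y\in U$, implication \eqref{supp} applied to $y/p(y)$ provides $x^*\in X^*$ with $x^*\le p$ on $L$ and $\la x^*,y\ra=p(y)$. Thus $p|_U$ has a subgradient in $Z$ at every point of $U$. Theorem~\ref{MW} now yields $\xi\in Z$. \h

We can now prove the automatic continuity theorem. The supremum in it need not be attained, and $S$ may be unbounded. This is what will allow us to dispense with primal solutions.

\begin{Theorem}\label{auto}
Let $X$ be of Fr\'echet type, and let $\Omega\subset X$ be closed, convex, and quasi-regular around $S$. Then $\iri\Omega\ne\emp$, the subspace $L(\Omega)$ is closed, and every linear functional $\ell$ on $X$ with
\begin{equation}\label{sup}
\sup\nolimits_S\ell=\sup\nolimits_\Omega\ell<\infty
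\end{equation}
is continuous on $L(\Omega)$. If $X$ is a Fr\'echet space, then in addition $\ri\Omega\ne\emp$.
\end{Theorem}
\pf The statement is invariant under translation, so we use the setting fixed above. The first two assertions follow from \eqref{norm} and Lemma~\ref{baire}. Given $\ell$ as in \eqref{sup}, put $m:=\sup_\Omega\ell\ge0$. Then $\ell\le mp$ on $L$.

Suppose that $X$ is a Fr\'echet space. The gauge $p$ is bounded on the bounded subsets of the metrizable space $L$, so it is continuous on $L$. Hence $0\in\ri\Omega$, and $\ell$ is continuous on $L$.

Consider now the dual case. We show that $\ell$ is weakly continuous on every disk $B\subset L$, where we may assume that $B\subset\frac14W$. Given $\ve>0$, use \eqref{sup} to find $s\in S$ with $\ell(s)\ge m-\ve$. Choose $t>0$ with $ts\in\frac14W$, and put
\[
B':=B+[-t,t]s.
\]
This set is weakly compact and absolutely convex, hence a disk, and $B\subset B'\subset L\cap\frac12W$. We have $s\in X_{B'}$, and $\ell$ is bounded on $B'$ by Lemma~\ref{baire}. Apply Theorem~\ref{BR} to the set $\Omega\cap X_{B'}$ in the Banach space $X_{B'}$. It gives $\xi\in(X_{B'})^*$ such that $|\xi-\ell|\le\ve$ on $B'$ and $\xi$ attains its maximum over $\Omega\cap X_{B'}$ at a point of $s+B'\subset S+\frac12W$. By Lemma~\ref{james}, $\xi$ is weakly continuous on $B'$. Since $\ve$ was arbitrary, $\ell|_B$ is a uniform limit of weakly continuous functions, and so it is weakly continuous.

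If $B_0$ is any disk in $X$, then $B_0\cap L$ is a disk contained in $L$. Hence $B_0\cap L\cap\ker\ell$ is closed. By Proposition~\ref{ftype}(b), the subspace $L\cap\ker\ell$ is closed, which means that $\ell$ is continuous on $L$. \h

\begin{Remark}\label{rem}\rm
By Theorem~\ref{auto} and Proposition~\ref{basic}(c), a closed convex subset of a Fr\'echet space with $\qri\Omega\ne\emp$ is quasi-regular if and only if $\ri\Omega\ne\emp$. For such sets the sufficient condition of \cite[Theorem~3.8(c)]{cmn} is therefore necessary, and local quasi-regularity implies the global one. Example~\ref{cone} shows that in the dual case the local property implies neither quasi-regularity nor $\ri\Omega\ne\emp$.
\end{Remark}

\section{Convex Separation and Fenchel-Rockafellar Theorem under Local Quasi-Regularity}

In this section we derive a separation theorem and apply it to duality. Unlike \cite[Theorem~4.2]{cmns}, the separation theorem requires neither that the two sets meet nor that their difference be quasi-regular.

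\begin{Theorem}\label{sep}
Let $\Omega_1,\Omega_2$ be convex subsets of a space $X$ of Fr\'echet type. Let $a_k\in\Omega_1$ and $b_k\in\Omega_2$ satisfy $a_k-b_k=t_ke$, where $e\in X$ and $t_k\to0$. Suppose that $\Omega_1$ is closed and quasi-regular around $\{a_k\mid k\in\mathbb N\}$, and that one of the following conditions holds:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\overline{L(\Omega_1)}$ has finite codimension in $\overline{L(\Omega_1)}+L(\Omega_2)$.
\item $\Omega_2$ is closed and quasi-regular around $\{b_k\mid k\in\mathbb N\}$, and $\aff(\Omega_1-\Omega_2)$ is closed.
\end{enumerate}
If $0\notin\iri(\Omega_1-\Omega_2)$, then some $x^*\in X^*$ properly supports $\Omega_1-\Omega_2$ at the origin.
\end{Theorem}
\pf Put $\Theta:=\Omega_1-\Omega_2$ and $L_i:=L(\Omega_i)$. Since $t_ke\in\Theta$ and $t_k\to0$, the set $\Theta$ contains either the origin or two distinct points of $\R e$. Hence $0\in\aff\Theta$, and so $\aff\Theta=L_1+L_2$.

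Let us check that $\iri\Theta\ne\emp$. By Theorem~\ref{auto}, $L_1$ is closed and there is $z_1\in\iri\Omega_1$. For any $z_2\in\Omega_2$, the convex sets $\Omega_i-z_i$ contain the origin, and therefore
\[
\cone\big(\Theta-(z_1-z_2)\big)=L_1-\cone(\Omega_2-z_2).
\]
Under (i), the image of $\Omega_2$ in $X/L_1$ is finite-dimensional, and we choose $z_2$ whose class lies in the relative interior of this image. Under (ii), Theorem~\ref{auto} lets us choose $z_2\in\iri\Omega_2$. In both cases the displayed cone is a subspace.

Proposition~\ref{basic}(e) now gives a linear functional $\ell$ that properly supports $\Theta$ at the origin. For all $k$ we have
\[
\ell(a_k)\le\sup\nolimits_{\Omega_1}\ell\le\inf\nolimits_{\Omega_2}\ell\le\ell(b_k)=\ell(a_k)-t_k\ell(e).
\]
Letting $k\to\infty$ shows that
\begin{equation}\label{approach}
\sup\nolimits_k\ell(a_k)=\sup\nolimits_{\Omega_1}\ell=\inf\nolimits_{\Omega_2}\ell=\inf\nolimits_k\ell(b_k)\in\R.
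\end{equation}
By Theorem~\ref{auto} and the Hahn-Banach theorem, $\ell$ agrees on $L_1$ with some $u^*\in X^*$. It remains to find $x^*\in X^*$ that agrees with $\ell$ on $L_1+L_2$, since this subspace contains $\Theta$.

Under (i), the restriction of $\ell-u^*$ to $L_1+L_2$ factors through the finite-dimensional Hausdorff space $(L_1+L_2)/L_1$. Thus $\ell$ is continuous on $L_1+L_2$, and we extend it from this subspace to an element of $X^*$.

Under (ii), apply Theorem~\ref{auto} to $\Omega_2$ and $-\ell$, using \eqref{approach}. It shows that $L_2$ is closed and that $\ell$ agrees on $L_2$ with some $v^*\in X^*$. Then $u^*-v^*\in(L_1\cap L_2)^\perp$. By Proposition~\ref{ftype}(c), we can write $u^*-v^*=w_1^*+w_2^*$ with $w_i^*\in L_i^\perp$. The functional $x^*:=u^*-w_1^*=v^*+w_2^*$ agrees with $\ell$ on both $L_1$ and $L_2$. \h

We turn to duality and recall the conjugates that appear in \eqref{FR}.

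\begin{Definition}
Let $f\colon X\to(-\infty,\infty]$ be proper and convex, and let $g\colon X\to[-\infty,\infty)$ be proper and concave. Their {\sc Fenchel conjugates} are defined on $X^*$ by
\[
f^*(x^*):=\sup_{x\in X}\{\la x^*,x\ra-f(x)\},\qquad g_*(x^*):=\inf_{x\in X}\{\la x^*,x\ra-g(x)\}.
\]
\end{Definition}

We write $\dom g:=\{x\mid g(x)>-\infty\}$ and $\hypo g:=\{(x,\mu)\in X\times\R\mid\mu\le g(x)\}$, and we use the qualification condition
\begin{equation}\label{Q0}
0\in\qri(\dom f-\dom g).
\end{equation}
It follows from \eqref{Q}. Indeed, let $x^*\in X^*$ be nonpositive on $\dom f-\dom g$. At a point of the intersection in \eqref{Q}, the functional $x^*$ attains its maximum over $\dom f$ and its minimum over $\dom g$. By Proposition~\ref{basic}(a) it is constant on both sets, and hence on their difference.

Let $\alpha:=\inf_X(f-g)$, so that $\alpha<\infty$ under \eqref{Q0}. The definitions give $g_*-f^*\le\alpha$ on $X^*$. Thus strong duality is automatic if $\alpha=-\infty$, and only the finite case needs attention. Here is our main result.

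\begin{Theorem}\label{main}
Let $f$ be a proper convex function and $g$ a proper concave function on an LCTV space $X$. Suppose that \eqref{Q0} holds and that $\alpha$ is finite. Take $x_k\in\dom f\cap\dom g$ with $f(x_k)-g(x_k)\to\alpha$, and put
\[
S_f:=\{(x_k,f(x_k))\mid k\in\mathbb N\},\qquad S_g:=\{(x_k,g(x_k))\mid k\in\mathbb N\}.
\]
Then the strong duality
\begin{equation}\label{SD}
\inf\{f(x)-g(x)\mid x\in X\}=\max\{g_*(x^*)-f^*(x^*)\mid x^*\in X^*\}
\end{equation}
holds under any one of the following conditions:
\begin{enumerate}
\item The infimum is attained, and $\epi f-\hypo g$ is quasi-regular.
\item $X$ is of Fr\'echet type, $\epi f$ is closed and quasi-regular around $S_f$, and $\overline{L(\dom f)}$ has finite codimension in $\overline{L(\dom f)}+L(\dom g)$.
\item $X$ is of Fr\'echet type, $\epi f$ and $\hypo g$ are closed and quasi-regular around $S_f$ and $S_g$ respectively, and $\aff(\dom f-\dom g)$ is closed.
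\item $X$ is a Fr\'echet space, $f$ and $-g$ are lower semicontinuous, and $\dom f-\dom g$ is closed and quasi-regular around one of its points.
\end{enumerate}
\end{Theorem}
\pf Define the convex sets
\[
D:=\dom f-\dom g,\quad\Omega_1:=\epi f,\quad\Omega_2:=\hypo g+(0,\alpha),\quad\Theta:=\Omega_1-\Omega_2.
\]
By the definition of $\alpha$, we have $(0,r)\in\Theta$ for $r>0$ and $(0,r)\notin\Theta$ for $r<0$. Hence $(0,0)\notin\iri\Theta$. We claim that under (a), (b), or (c), some $(x^*,\beta)\in X^*\times\R$ properly supports $\Theta$ at the origin.

Under (a) we have $(0,0)\in\Theta\setminus\qri\Theta$, and Proposition~\ref{basic}(a) gives the claim. Under (b) or (c), apply Theorem~\ref{sep} in $X\times\R$ with
\[
a_k:=(x_k,f(x_k)),\quad b_k:=(x_k,g(x_k)+\alpha),\quad e:=(0,1),\quad t_k:=f(x_k)-g(x_k)-\alpha.
\]
Here $L(\Omega_1)=L(\dom f)\times\R$, $L(\Omega_2)=L(\dom g)\times\R$, and $\aff\Theta=\aff D\times\R$. So (b) implies condition (i) of that theorem, and (c) implies condition (ii). This proves the claim.

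We thus have
\begin{equation}\label{ineq}
\la x^*,x-y\ra+\beta(\lambda-\mu-\alpha)\le0\quad\mbox{for all }(x,\lambda)\in\epi f,\ (y,\mu)\in\hypo g.
\end{equation}
Since $(0,1)\in\Theta$, we get $\beta\le0$. If $\beta=0$, then $x^*$ properly supports $D$ at the origin, contrary to \eqref{Q0}. So we may take $\beta=-1$, and \eqref{ineq} yields
\[
\la x^*,x\ra-f(x)+\alpha\le\la x^*,y\ra-g(y)\quad\mbox{for all }x\in\dom f,\ y\in\dom g.
\]
This says that $f^*(x^*)+\alpha\le g_*(x^*)$, which proves \eqref{SD}.

Under (d), Theorem~\ref{auto} gives $\ri D\ne\emp$. By \eqref{Q0} and Proposition~\ref{basic}(c) we get $0\in\ri D$, so $\cone D$ is a closed subspace. For lower semicontinuous $f$ and $-g$ on a Fr\'echet space, this property implies \eqref{SD} by the Attouch-Brezis theorem in the form given in \cite{rod} and \cite[Theorem~2.8.7]{z}. \h

\begin{Remark}\rm
Case (a) contains \cite[Theorem~4.6]{cmns} and omits two of its three quasi-regularity assumptions. Its proof is essentially the argument of \cite{bc,bcw,zq}. The new cases are (b)--(d), which assume neither attainment nor anything about $\epi f-\hypo g$. In Fr\'echet spaces they work because quasi-regularity turns out to force nonempty relative interior; see Remark~\ref{rem}. In the dual case there is no such reduction, as Example~\ref{new} will show.
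\end{Remark}

The next consequence of Theorem~\ref{main} identifies the functions for which the finite-dimensional theorem remains true when $\ri$ is simply replaced by $\qri$.

\begin{Corollary}\label{iff}
Let $X$ be of Fr\'echet type, and let $f$ be a proper lower semicontinuous convex function on $X$ with $\qri(\dom f)\ne\emp$. The following properties are equivalent:
\begin{enumerate}
\item $\epi f$ is quasi-regular, and $\overline{L(\dom f)}$ has finite codimension in $X$.
\item The strong duality \eqref{SD} holds for every proper concave $g$ satisfying \eqref{Q}.
\item The equality \eqref{FR} holds for every proper concave $g$ satisfying \eqref{Q}.
\end{enumerate}
\end{Corollary}
\pf We have $\qri(\epi f)\ne\emp$ by Proposition~\ref{basic}(d). Hence (a)$\Rightarrow$(b) follows from Theorem~\ref{main}(b), and (b)$\Rightarrow$(c) is obvious.

Assume (c), and take any $(\ox,\lambda)\in\qri(\epi f)$. Then $\ox\in\qri(\dom f)$ by Proposition~\ref{basic}(a). Using (c) with $g(\ox)=0$ and $g=-\infty$ elsewhere shows that $f^*$ is finite at some point. Translating $f$, or subtracting an element of $X^*$ from it, preserves (c) and transforms $\epi f$ by an affine homeomorphism. So we may suppose that $\ox=0$ and that $m:=\inf_Xf$ is finite.

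\emph{Claim. Let $K$ be a convex cone whose closure is a subspace containing $\dom f$, and let $K_0:=K\cap(-K)$. If $K\cap\dom f\subset K_0$, then $K=K_0$.}

Suppose that $K\ne K_0$. Define $g:=0$ on $K_0$, $g:=1$ on $K\setminus K_0$, and $g:=-\infty$ off $K$. A strict convex combination of two points of $K$ lies in $K_0$ only if both points do, so $g$ is concave. Condition \eqref{Q} holds at the origin, and $\inf_X(f-g)\ge m$. If $g_*(x^*)>-\infty$, then $x^*\ge0$ on $K$, so $x^*$ vanishes on $\overline K\supset\dom f$. In that case $g_*(x^*)-f^*(x^*)=m-1$. This contradicts (c) and proves the claim.

The claim with $K=-\cone(\dom f)$ shows that $M:=\cone(\dom f)$ is a subspace. Thus $0\in\iri(\dom f)$ and $M=L(\dom f)$.

Suppose that $M$ has infinite codimension. Take a Hamel basis $(e_i)$ of an algebraic complement of $M$, indexed by a linearly ordered set with no largest element. Following Klee \cite{k}, let $P$ consist of the origin and all finite combinations of the $e_i$ whose last nonzero coefficient is positive. Then $K:=M+P$ is a convex cone with $K_0=M\ne K$. It is dense in $X$, because each $x\in X$ admits an index $i$ such that $x+te_i\in K$ for all $t>0$. This contradicts the claim. Hence $M$ and its closure have finite codimension.

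Finally, the directional derivative of $f$ at $0$ is finite and sublinear on $M$. By the Hahn-Banach theorem there is a linear functional $\ell$ on $X$ with $\ell\le f-f(0)$. Apply (c) to $g=\ell$. The infimum equals $f(0)$, so $g_*(x^*)>-\infty$ for some $x^*\in X^*$, which forces $\ell=x^*$. Then $(x^*,-1)$ properly supports $\epi f$ at $(0,f(0))$, and therefore $\lambda>f(0)$. Proposition~\ref{basic}(d) gives $(0,\lambda)\in\iri(\epi f)$, so $\epi f$ is quasi-regular. \h

The following example shows that Theorem~\ref{main} applies beyond the continuity, domain, and closedness conditions recalled in Section~1.

\begin{Example}\label{new}\rm
Let $X=\ell^\infty$ with the weak$^*$ topology, and let $f$ be the indicator function of $\ell^\infty_+$. Put $c:=(1,\frac12,\frac13,\ldots)$ and $d:=(-1,1,1,\ldots)$. Define $g(c+td):=t$ for $t\in\R$, and $g:=-\infty$ off this line. We have $c+td\in\dom f$ exactly when $t\in[0,1]$, and \eqref{Q} holds at $t=\frac12$. The infimum $\alpha=-1$ is attained at $\hat x:=c+d$, whose coordinates tend to $1$. The set $\epi f$ is a copy of $\ell^\infty_+$, so it is quasi-regular around $(\hat x,0)$ by Example~\ref{cone}. Thus Theorem~\ref{main}(b) applies with $x_k=\hat x$. A dual solution is $-e_1$, where $e_1$ is the first unit vector of $\ell^1$.

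On the other hand, $\epi f$ is not quasi-regular. Neither is the set
\[
\epi f-\hypo g=\{(y,r)\mid r+y_1+1\ge0,\ \ y_n+y_1+1+\tfrac1n\ge0\ \mbox{for all }n\ge2\},
\]
which an affine homeomorphism maps onto $\R\times\ell^\infty_+$. So \cite[Theorem~4.6]{cmns} and case (a) do not apply.

Now replace $g$ by $g+2e_1$. The optimal value becomes $-2$. A dual solution $x^*\in\ell^1$ would have to satisfy $x^*\le0$, $\la x^*,c\ra=0$, and $\la x^*,d\ra=-1$, which is impossible. Hence the original pair $(f,g)$ satisfies no sufficient condition for \eqref{SD} that is preserved when an element of $X^*$ is added to $g$. This excludes all conditions on the domains, all continuity and quasi-continuity conditions, and the closedness of $\epi f^*+\epi(-g)^*$.
\end{Example}

We close with examples on the remaining assumptions of Theorem~\ref{main}. The first shows that one cannot delete attainment from (a), finite codimension from (b), closedness of the affine hull from (c), or closedness of $\dom f-\dom g$ from (d), even in a Hilbert space.

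\begin{Example}\rm
Take closed subspaces $M,N$ of $\ell^2$ such that $M\cap N=\{0\}$ and $M+N$ is not closed. Then $M^\perp+N^\perp$ is not closed, so we can choose $u\notin M^\perp+N^\perp$. On $X=\ell^2\times\R$ let $f(x,t):=\la u,x\ra+e^t$ for $x\in M$, and $f:=\infty$ otherwise. Let $g:=0$ on $N\times\R$, and $g:=-\infty$ otherwise.

The domains are subspaces, so \eqref{Q} holds and their difference is quasi-regular. The sets $\epi f$ and $\hypo g$ are closed and have nonempty relative interiors. The set
\[
\epi f-\hypo g=\{(x+y,t,r)\mid x\in M,\ y\in N,\ t\in\R,\ r>\la u,x\ra\}
\]
equals its intrinsic relative interior. So all these sets are quasi-regular. The primal value is $0$. A finite dual value at $(x^*,\tau)$ would require $u-x^*\in M^\perp$ and $x^*\in N^\perp$. Hence the supremum in \eqref{FR} is $-\infty$.
\end{Example}

The last example concerns the assumptions on the space and the closedness of $\epi f$.

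\begin{Example}\rm
Let $X$ be the space of finitely supported sequences with the $\ell^2$ norm, and put
\[
f(x):=x_1+x_2+\sum_{n\ge2}|x_{2n-1}+x_{2n}|,\qquad g(x):=-|x_1|-\sum_{n\ge1}|x_{2n}+x_{2n+1}|.
\]
Both $f$ and $-g$ are finite and have a finitely supported subgradient at every point. So $\epi f$ and $\hypo g$ are closed, and they are quasi-regular by Proposition~\ref{basic}(a,d). Since $f(x)\ge\sum_nx_n\ge g(x)$ with equalities at the origin, we have $\alpha=0$. If $f^*(x^*)<\infty$, then $x_1^*=x_2^*=1$ and $x^*_{2n-1}=x^*_{2n}$ for all $n$. If $g_*(x^*)>-\infty$, then $x^*_{2n}=x^*_{2n+1}$ for all $n$. No element of $X^*=\ell^2$ has both properties, so the dual value is $-\infty$. Thus (b), (c), and (d) all fail in incomplete normed spaces.

Extend $f$ by $\infty$ and $g$ by $-\infty$ to the Hilbert space $\ell^2$. The optimal values do not change, $\dom f$ is dense, and $\epi f$ remains quasi-regular. So closedness of $\epi f$ cannot be deleted from (b).

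Finally, (d) does not extend to the dual case. On $\ell^\infty$ with the weak$^*$ topology let $f:=\|\cdot\|_\infty$, and let $g$ equal $0$ at $\ox:=(1-\frac1n)_{n\ge1}$ and $-\infty$ elsewhere. Then $\dom f-\dom g=X$. A dual solution would be an element $x^*\in\ell^1$ with $\|x^*\|_1\le1$ and $\la x^*,\ox\ra=1$, and there is none.
\end{Example}

\end{document}
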